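# A Short Convergence Proof for Decentralized Learning with Lazy and Approximate Dual Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** DLAG is a decentralized learning method of Liu, Sun, and Yin. It runs Nesterov's method on a dual problem, approximates each dual gradient by warm-started Katyusha steps, and lets workers skip messages. Their main theorem says that the accelerated linear rate survives both sources of error. This paper gives a short proof for the same algorithm, parameters, Lyapunov function, and contraction factor. Each accelerated step dissipates one sum of squares. Two thirds of it control the effect of the current gradient error, and the last third pays for all future errors caused by the step. What remains is to sum a geometric series. The proof also removes the restrictions on the condition number and the delay used in the original argument.

## I. Introduction

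Let $n\ge2$ workers be the nodes of a connected graph, each holding $m$ loss functions. Exchanging messages only along edges, they must solve

$$
\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n f_i(\theta),\qquad f_i=\frac1m\sum_{j=1}^m f_{i,j}. \tag{1}
$$

Give worker $i$ its own variable $\theta_i$, and put $\Theta=(\theta_1,\dots,\theta_n)$ and $F(\Theta)=\sum_i f_i(\theta_i)$. For a gossip matrix $U$, these variables agree exactly when $\Theta\sqrt U=0$. Dualizing this constraint gives

$$
\min_{\xi\in\mathbb R^{d\times n}}\ G(\xi):=F^*(\xi\sqrt U). \tag{2}
$$

A gradient step on (2) costs each worker one local minimization and one round of messages. The method DLAG of Liu, Sun, and Yin [1] truncates the minimization and skips the messages when its result has changed little. Their main result [1, Theorem 1] is that a Lyapunov function still contracts in expectation by $1-1/\sqrt{10\kappa}$ per iteration, where $\kappa$ is the condition number of (2). This paper gives a simpler proof of that theorem.

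### A. Prior art

*1) Related work.* Scaman et al. [2] introduced SSDA and MSDA, which accelerate gradient descent on the dual using exact gradients. Uribe et al. [3] allow approximate gradients at the price of a second factor $\log(1/\varepsilon)$. Arjevani et al. [4] analyze warm-started versions with a prescribed, geometrically decreasing accuracy. These analyses do not cover skipped messages. The skipping rule of DLAG descends from LAG [5].

The only earlier proof of the DLAG theorem that we know is the one in [1]. It bounds the parts of the Lyapunov function in three propositions, and estimates three inner products with the gradient error using a free parameter. It then tunes the parameters to make an eight-term expression nonpositive.

*2) Other analyses of inexact and stale gradients.* We borrow several ideas. The energy $V^k$ below is the standard one for Nesterov's method [6], and its reading in terms of dissipation follows Hu and Lessard [7]. Gradient errors are collected into one inner product by Schmidt, Le Roux, and Bach [8], and by Cohen, Diakonikolas, and Orecchia [9, Lemma 3.2].

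For unaccelerated methods, Aytekin, Feyzmahdavian, and Johansson [10, Lemma 1] offset delayed step lengths against the current one. The tail-sum formula for memory weights appears in Hannah and Yin [11, Lemma 12] and is also used in [1]. We derive everything we need from these ideas directly.

### B. Our contributions

The simplification is Lemma 2, a deterministic inequality that involves neither delays nor the inner solver. It rests on the fact that one quadratic form dominates both the vector multiplying the gradient error and the step that creates later errors. This has three consequences (see also Table I).

1. The theorem reduces to one scalar inequality, with no parameter to tune.
2. The proof covers all $\kappa\ge1$, all maximal delays $D\ge1$, and all tolerances at most those in [1].
3. The multi-step version [1, Theorem 2] and the general-parameter version [1, Theorem 4] follow by substitution.

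| | Proof in [1] | This paper |
|---|---|---|
| Intermediate results | 2 lemmas, 3 propositions, 1 theorem | 2 lemmas |
| Error inner products to estimate | 3 | 1 |
| Free parameter in Young's inequality | tuned | none |
| Memory recursions | 2 | 1 |
| Final check | eight-term expression | one scalar inequality |
| Restrictions used | $\kappa>2$, $D\ge2$ | none |

*Table I. The two proofs of [1, Theorem 1].*

No result of [1] is assumed. Our Lemma 1 merges its two error lemmas and follows their argument. As in [1], the outside inputs to the main theorem are conjugate duality and the convergence rate of Katyusha.

## II. Notation and assumptions

Vectors carry the Euclidean norm, and $d\times n$ matrices carry the Frobenius norm. A differentiable convex function $\varphi$ is $\mu$-strongly convex if the left inequality below holds for all $x,y$, and $L$-smooth if the right one does:

$$
\tfrac\mu2\|y-x\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .
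$$

Its conjugate is $\varphi^*(x)=\sup_\theta\{\langle x,\theta\rangle-\varphi(\theta)\}$.

**Assumption 1.** Every $f_{i,j}$ is $L_i$-smooth and $\mu_i$-strongly convex, with $\mu_i>0$.

**Assumption 2.** The matrix $U\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite, with null space $\operatorname{span}\{\mathbf 1\}$. Its off-diagonal entries vanish outside the edges of the graph.

Let $\sigma_1\ge\dots\ge\sigma_{n-1}$ be the positive eigenvalues of $U$, and let $\zeta(U)=\sigma_{n-1}/\sigma_1$. Write $\mu_{\min}=\min_i\mu_i$, $L_{\max}=\max_iL_i$, $\kappa_{\max}=\max_iL_i/\mu_i$, and $\kappa_F=L_{\max}/\mu_{\min}$. Set

$$
\alpha=\frac{\sigma_{n-1}}{L_{\max}},\qquad \beta=\frac{\sigma_1}{\mu_{\min}},\qquad \kappa=\frac\beta\alpha=\frac{\kappa_F}{\zeta(U)}\ge1 .
$$

By conjugate duality [12, Theorem 5.26], $\nabla F^*$ is $1/\mu_{\min}$-Lipschitz and $F^*$ is $1/L_{\max}$-strongly convex. Hence $G$ is $\beta$-smooth. It is $\alpha$-strongly convex on $S=\{\xi:\xi\mathbf 1=0\}$, because $\|\xi\sqrt U\|^2\ge\sigma_{n-1}\|\xi\|^2$ there. Orthogonal projection onto $S$ does not change $G$, so the minimizer $\xi^\star$ of $G$ in $S$ solves (2). Put $G^\star=G(\xi^\star)$.

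**Proposition 1** (Katyusha [13, Theorem 2.1]). *Let $\Phi=\frac1m\sum_j\varphi_j+\psi$, where each $\varphi_j$ is convex and $L$-smooth and $\psi$ is $\mu$-strongly convex. Let $0<q\le\frac12$. From any point $\theta$, a preset number $\mathcal O\big((m+\sqrt{mL/\mu})\log(1/q)\big)$ of stochastic gradients and proximal steps for $\psi$ yields a point $\theta^+$ with*

$$
\mathbb E\,\Phi(\theta^+)-\min\Phi\le q\,\big(\Phi(\theta)-\min\Phi\big).
$$

## III. The algorithms

We recall the methods of [1]. The parameters are $\eta>0$, $s\ge1$, $\gamma>0$, $c\in(0,1)$, and an integer $D\ge1$. Throughout,

$$
t=\frac1{\sqrt{s\kappa}},\qquad r=1-t,\qquad \Lambda=\log\frac{2\kappa_{\max}}c .
$$

**Approximate dual gradients.** The vector $\nabla f_i^*(x_i^k)$ minimizes $f_i-\langle x_i^k,\cdot\rangle$. Worker $i$ obtains $\theta_i^k$ by running Katyusha on this function from $\theta_i^{k-1}$. In Proposition 1, take

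$$
\varphi_j=f_{i,j}-\tfrac{\mu_i}2\|\cdot\|^2,\qquad \psi=\tfrac{\mu_i}2\|\cdot\|^2-\langle x_i^k,\cdot\rangle,\qquad q=\frac{c}{2\kappa_{\max}} .
$$

The proximal steps are explicit, and the cost is $\mathcal O((m+\sqrt{m\kappa_{\max}})\Lambda)$ stochastic gradients. The objective gap lies between $\mu_i/2$ and $L_i/2$ times the squared distance to the minimizer. So, conditionally on the past,

$$
\mathbb E_k\|\theta_i^k-\nabla f_i^*(x_i^k)\|^2\le\frac c2\,\|\theta_i^{k-1}-\nabla f_i^*(x_i^k)\|^2. \tag{3}
$$

**Skipped messages.** The neighbors of worker $i$ hold a cached value $\hat\theta_i^{k-1}$. Indexed by the lag $\ell$, the lazy condition [1, (8)] reads

$$
\|\hat\theta_i^{k-1}-\theta_i^k\|^2\le\frac3{\mu_{\min}^2}\sum_{\ell=1}^k\Big(c^\ell+c^{\max\{1,\ell-D\}}+\gamma\,1_{\{\ell\le D\}}\Big)\|x_i^{k+1-\ell}-x_i^{k-\ell}\|^2. \tag{4}
$$

**Algorithm 1** (DLAG). Start from $x^0=y^0=0$ and $\hat\Theta^0=\Theta^0=\nabla F^*(0)$. For $k=0,1,\dots$, do the following, omitting steps 1 and 2 when $k=0$.

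1. Each worker computes $\theta_i^k$ as above.
2. If (4) holds and the cached value has been reused fewer than $D$ times, worker $i$ sends nothing and $\hat\theta_i^k=\hat\theta_i^{k-1}$. Otherwise it informs its neighbors and $\hat\theta_i^k=\theta_i^k$.
3. Set $y^{k+1}=x^k-\eta\hat\Theta^kU$ and $x^{k+1}=y^{k+1}+\frac r{1+t}(y^{k+1}-y^k)$.

As in [1], the one exact gradient used for initialization is not counted.

**MDLAG** is Algorithm 1 with $U$ replaced by the Chebyshev matrix $P_K(U)$ of [2], where $K=\lfloor\zeta(U)^{-1/2}\rfloor$. This matrix is symmetric and positive semidefinite, has null space $\operatorname{span}\{\mathbf 1\}$, and satisfies $\zeta(P_K(U))\ge\frac14$ [2, Theorem 4 and its proof].

## IV. Main theory

Put $\hat g^k=\hat\Theta^k\sqrt U\in S$. Define $\xi^0=\lambda^0=0$ and

$$
\lambda^{k+1}=\xi^k-\eta\hat g^k,\qquad \xi^{k+1}=\lambda^{k+1}+\frac r{1+t}(\lambda^{k+1}-\lambda^k). \tag{5}
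$$

By induction, these points lie in $S$ and satisfy $x^k=\xi^k\sqrt U$ and $y^k=\lambda^k\sqrt U$. Thus DLAG is Nesterov's method with $\hat g^k$ in place of $\nabla G(\xi^k)=\nabla F^*(x^k)\sqrt U$.

Write $\Delta_k=\|\xi^{k+1}-\xi^k\|^2$, with $\Delta_k=0$ for $k<0$. Each iterate depends on finitely many samples from finite sets, so all expectations below are finite. The first lemma bounds the error by past steps.

**Lemma 1** (Gradient error). *Let $w_\ell=8c^\ell+6c^{\max\{1,\ell-D\}}+6\gamma\,1_{\{\ell\le D\}}$. For all $k\ge0$,*

$$
\mathbb E\|\hat g^k-\nabla G(\xi^k)\|^2\le\beta^2\sum_{\ell\ge1}w_\ell\,\mathbb E\Delta_{k-\ell}.
$$

*Proof.* See Appendix A.

The second lemma bounds the new step in terms of the error. Define

$$
v^k=\xi^k+\frac{\xi^k-\lambda^k}t,\qquad V^k=\frac{2\eta}{t^2}\big(G(\lambda^k)-G^\star\big)+\|v^k-\xi^\star\|^2 .
$$

**Lemma 2** (One inexact step). *Let $\tau=s\eta\beta-1$ and $\delta=1-\eta\beta$, and suppose that $0<\tau\le\delta$. For arbitrary directions $\hat g^k\in S$, iteration (5) satisfies*

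$$
V^{k+1}+\frac\delta{4t}\,\Delta_k\le rV^k+\frac{3\eta^2}{\tau t^3}\,\|\hat g^k-\nabla G(\xi^k)\|^2 .
$$

*Proof.* See Appendix B.

The Lyapunov function charges each past step for the errors it has yet to cause:

$$
L^k=V^k+\sum_{\ell\ge1}b_\ell\,\Delta_{k-\ell},\qquad b_\ell=C\sum_{j\ge\ell}r^{\ell-j-1}w_j,\qquad C=\frac{3\eta^2\beta^2}{\tau t^3}. \tag{6}
$$

This is the function [1, (10)]. Its positive constants $c_1,\dots,c_D$ are the parts of $b_1,\dots,b_D$ that contain $\gamma$, and its positive constants $\tilde c_\ell$ are the remaining parts of the $b_\ell$.

**Theorem 1** (Stochastic gradient complexity of DLAG). *Under Assumptions 1 and 2, run Algorithm 1 with $\eta=\frac2{15\beta}$, $s=10$, and*

$$
0<\gamma\le\frac{e^{-2D/\sqrt\kappa}}{288\,D\kappa},\qquad 0<c\le\frac{e^{-2(D+1)/\sqrt\kappa}}{1200\,D\kappa}. \tag{7}
$$

*Then, for every $k\ge0$,*

$$
\mathbb EL^{k+1}\le\Big(1-\frac1{\sqrt{10\kappa}}\Big)\mathbb EL^k,
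\qquad
\mathbb EG(\lambda^k)-G^\star\le2\Big(1-\frac1{\sqrt{10\kappa}}\Big)^k\big(G(0)-G^\star\big).
$$

*Hence DLAG reaches expected suboptimality $\varepsilon$ in (2) within $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ iterations, and its number of stochastic gradient evaluations is*

$$
\mathcal O\Big(n\,(m+\sqrt{m\kappa_{\max}})\,\Lambda\,\sqrt\kappa\,\log\frac1\varepsilon\Big).
$$

*Proof.* See Appendix C.

**Remark 1.** This contains [1, Theorem 1]. There are two differences in notation.

1. The factor $\Lambda$ does not depend on $\varepsilon$. It appears in [1, Algorithm 1], and [1, Lemma 1] explicitly absorbs it into the $\mathcal O$ symbol. We use the same inner budget and keep the factor visible.
2. The values of $\gamma$ and $c$ in [1] are the upper bounds in (7) divided by $N=\|\sqrt U\|^4/\sigma_1^2$. We have $N=1$ for the spectral norm and $N\ge1$ for the Frobenius norm, so both readings are covered. The weights chosen in the appendix of [1] are $Nb_\ell$. To obtain exactly these, run our proof with $Nw_\ell$ in place of $w_\ell$. Lemma 1 remains true, and $N$ cancels in the bound for $\Gamma$ in Appendix C.

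**Theorem 2** (Stochastic gradient complexity of MDLAG). *Under Assumptions 1 and 2, choose the parameters as in Theorem 1, with $\alpha,\beta,\kappa$ computed from $P_K(U)$. This includes the choice in [1, Theorem 2]. Then MDLAG reaches expected suboptimality $\varepsilon$ within $\mathcal O(\sqrt{\kappa_F}\log\frac1\varepsilon)$ iterations and $\mathcal O\big(n(m+\sqrt{m\kappa_{\max}})\Lambda\sqrt{\kappa_F}\log\frac1\varepsilon\big)$ stochastic gradient evaluations.*

*Proof.* See Appendix D.

**Remark 2.** For other parameters, the same proof gives $\mathbb EL^{k+1}\le r\,\mathbb EL^k$ whenever $0<\tau\le\delta$ and

$$
\Gamma:=\kappa\sum_{\ell\ge1}w_\ell\,r^{-\ell}\le\frac{\tau\delta}{12\,s(\eta\beta)^2}. \tag{8}
$$

Appendix E checks this for the parameters of [1, Theorem 4].

## V. Conclusions and future work

The convergence of DLAG follows from two estimates: past steps bound the gradient error, and the energy dissipated by one iteration bounds the new step. The inner solver and the lazy rule enter only through the number $\Gamma$. Any other solver or rule that satisfies Lemma 1, with nonnegative weights obeying (8), therefore has the same rate.

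We have not revisited the count of skipped messages in [1, Theorem 3], which is a separate result. Neither proof removes the factor $\Lambda$, and it would be interesting to know whether DLAG needs it.

## Appendix

### A. Proof of Lemma 1: gradient error

Let $R_k=\mathbb E\|\Theta^k-\nabla F^*(x^k)\|^2$ and $X_k=\mu_{\min}^{-2}\,\mathbb E\|x^{k+1}-x^k\|^2$. For $k\ge1$, inequality (3) and the Lipschitz continuity of $\nabla F^*$ give

$$
R_k\le\frac c2\,\mathbb E\|\Theta^{k-1}-\nabla F^*(x^k)\|^2\le cR_{k-1}+cX_{k-1}.
$$

Since $R_0=0$, we get $R_k\le\sum_{\ell=1}^kc^\ell X_{k-\ell}$.

Each $\|\hat\theta_i^k-\theta_i^k\|^2$ is either zero or at most the right side of (4). Therefore

$$
\mathbb E\|\hat\Theta^k-\nabla F^*(x^k)\|^2\le2\,\mathbb E\|\hat\Theta^k-\Theta^k\|^2+2R_k\le\sum_{\ell=1}^kw_\ell X_{k-\ell}.
$$

Multiplication by $\sqrt U$ enlarges squared norms by a factor of at most $\sigma_1$. So $\mathbb E\|\hat g^k-\nabla G(\xi^k)\|^2$ is at most $\sigma_1$ times this sum, and $\sigma_1X_j\le\beta^2\,\mathbb E\Delta_j$. ∎

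### B. Proof of Lemma 2: one inexact step

The hypothesis gives $s>1$, so $0<t<1$. Let $g=\nabla G(\xi^k)$ and

$$
z=\xi^k-\xi^\star,\qquad p=v^k-\xi^k,\qquad h=\frac\eta t\,\hat g^k,\qquad e=\frac\eta t\,(\hat g^k-g).
$$

Then $\lambda^k=\xi^k-tp$, $\lambda^{k+1}=\xi^k-th$, and $\xi^{k+1}-\lambda^{k+1}=\frac{rt}{1+t}(p-h)$. Since $v^{k+1}=\lambda^{k+1}+\frac{1+t}t(\xi^{k+1}-\lambda^{k+1})$, we obtain

$$
u:=v^{k+1}-\xi^\star=z+rp-h,\qquad \xi^{k+1}-\xi^k=\frac t{1+t}(rp-2h). \tag{9}
$$

*1) The dissipated energy.* Smoothness, convexity, and strong convexity on $S$ give, in turn,

$$
\begin{aligned}
G(\lambda^{k+1})&\le G(\xi^k)-t\langle g,h\rangle+\tfrac{\beta t^2}2\|h\|^2,\\
G(\lambda^k)&\ge G(\xi^k)-t\langle g,p\rangle,\\
G^\star&\ge G(\xi^k)-\langle g,z\rangle+\tfrac\alpha2\|z\|^2 .
\end{aligned}
$$

Combine these with weights $1,-r,-t$ and multiply by $2\eta/t^2$. Because $\frac\eta tg=h-e$ and $\eta\alpha=(1+\tau)t^2$, the result is

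$$
\frac{2\eta}{t^2}\big(G(\lambda^{k+1})-rG(\lambda^k)-tG^\star\big)\le2\langle h-e,u\rangle+(1-\delta)\|h\|^2-(1+\tau)t\|z\|^2 .
$$

Expanding $\|u+h\|^2=\|z+rp\|^2$ gives the identity

$$
\|u\|^2-r\|z+p\|^2=t\|z\|^2-rt\|p\|^2-\|h\|^2-2\langle h,u\rangle .
$$

As $z+p=v^k-\xi^\star$, the last two displays add up to

$$
V^{k+1}-rV^k\le-Q-2\langle e,u\rangle,\qquad Q:=\tau t\|z\|^2+rt\|p\|^2+\delta\|h\|^2. \tag{10}
$$

*2) Dividing it.* Apply the Cauchy–Schwarz inequality to the two vectors in (9), using $\tau\le\delta<1$:

$$
\|u\|^2\le\Big(\frac1{\tau t}+\frac rt+\frac1\delta\Big)Q\le\frac{1+r+t}{\tau t}\,Q=\frac{2}{\tau t}\,Q,
$$

$$
\Delta_k\le\frac{t^2}{(1+t)^2}\Big(\frac rt+\frac4\delta\Big)Q\le\frac{t(1+3t)}{\delta(1+t)^2}\,Q\le\frac{4t}{3\delta}\,Q .
$$

The last step holds because $4(1+t)^2-3(1+3t)=r+4t^2>0$. Consequently,

$$
-2\langle e,u\rangle\le\frac3{\tau t}\|e\|^2+\frac{\tau t}3\|u\|^2\le\frac3{\tau t}\|e\|^2+\frac23\,Q,
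\qquad
\frac\delta{4t}\,\Delta_k\le\frac13\,Q .
$$

Combining both bounds with (10) proves the lemma. ∎

### C. Proof of Theorem 1

*1) Condition (8) implies contraction.* By (6), we have $rb_\ell=Cw_\ell+b_{\ell+1}$ and $b_1=3s(\eta\beta)^2\Gamma/(\tau t)$. So (8) says exactly that $b_1\le\delta/(4t)$. In particular, all the series in (6) converge. Lemmas 2 and 1 now give

$$
\begin{aligned}
\mathbb EL^{k+1}&=\mathbb E\big[V^{k+1}+b_1\Delta_k\big]+\sum_{\ell\ge1}b_{\ell+1}\,\mathbb E\Delta_{k-\ell}\\
&\le r\,\mathbb EV^k+\sum_{\ell\ge1}(Cw_\ell+b_{\ell+1})\,\mathbb E\Delta_{k-\ell}=r\,\mathbb EL^k .
\end{aligned}
$$

*2) The parameters satisfy (8).* Whenever $c\le r/2$, we have $\sum_{\ell\ge1}(c/r)^\ell\le2c/r$, and so

$$
\sum_{\ell\ge1}w_\ell r^{-\ell}\le\frac{16c}r+\frac{6(c+\gamma)D}{r^D}+\frac{12c}{r^{D+1}}\le\frac{6\gamma D}{r^D}+\frac{34\,cD}{r^{D+1}}. \tag{11}
$$

For $s=10$ we have $t<\frac12$. Hence $c\le\frac1{1200}<\frac r2$ and $\frac1r\le1+2t\le e^{2/\sqrt\kappa}$. By (7) and (11),

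$$
\Gamma\le\frac6{288}+\frac{34}{1200}<\frac1{20}.
$$

Also $\tau=\frac13\le\delta=\frac{13}{15}$, and the right side of (8) equals $\frac{13}{96}>\frac1{20}$.

*3) Complexities.* Strong convexity gives $\|\xi^\star\|^2\le\frac2\alpha(G(0)-G^\star)$, and $\frac2\alpha\le\frac{2\eta}{t^2}$ because $\tau>0$. Therefore

$$
\frac{2\eta}{t^2}\big(\mathbb EG(\lambda^k)-G^\star\big)\le\mathbb EL^k\le r^kV^0\le\frac{4\eta}{t^2}\,r^k\big(G(0)-G^\star\big).
$$

Any $k\ge\sqrt{10\kappa}\,\log\big(2(G(0)-G^\star)/\varepsilon\big)$ thus suffices. In each iteration, each of the $n$ workers evaluates $\mathcal O((m+\sqrt{m\kappa_{\max}})\Lambda)$ stochastic gradients. ∎

### D. Proof of Theorem 2

The proof of Theorem 1 never uses the sparsity of $U$. It therefore applies to $P_K(U)$, with condition number $\kappa'=\kappa_F/\zeta(P_K(U))\in[\kappa_F,4\kappa_F]$. For either matrix, the dual gap equals $F^*(y^k)-\min_SF^*$. This gives both complexities.

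The exponents in [1, Theorem 2] contain $\kappa_F$ in place of $\kappa'$. This can only decrease $\gamma$ and $c$, so (7) holds for that choice. ∎

### E. General parameters

This part is not needed for Theorems 1 and 2. The result [1, Theorem 4] assumes $\kappa>2$, and its proof takes $c\le r/2$. For a particular $\rho>2$, its parameters satisfy

$$
\eta\beta=\frac{\rho-2}{(\rho-1)(1+24\nu\rho)},\qquad s\eta\beta=\frac\rho{\rho-1}.
$$

Here $\nu=N\kappa D\big(6\gamma e^{2D/\sqrt\kappa}+25ce^{2(D+1)/\sqrt\kappa}\big)$ is the quantity called $a+b$ in that proof.

For any $\rho>2$, these formulas give $\tau=\frac1{\rho-1}\le\delta$ and

$$
\frac{\tau\delta}{12\,s(\eta\beta)^2}=\frac1{12\rho}\Big(\frac1{\eta\beta}-1\Big)\ge2\nu .
$$

The concave function $2t+\log(1-t)$ is nonnegative at $0$ and at $1/\sqrt2$. Since $t\le1/\sqrt\kappa<1/\sqrt2$, it follows that $1/r\le e^{2/\sqrt\kappa}$. Then (11) gives $\Gamma\le N\Gamma\le\frac{34}{25}\nu<2\nu$, so (8) holds for both $w_\ell$ and $Nw_\ell$. Parts 1 and 3 of Appendix C yield the contraction factor $1-1/\sqrt{s\kappa}$ and the corresponding complexities. ∎
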